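\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\parag}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{A Converse to Self-Concordance and a Polynomial Physarum Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Straszak and Vishnoi showed that the Physarum dynamics for linear programming moves along the central path of an entropy barrier, which is not self-concordant. We ask whether self-concordance matters. Our main result determines all barriers, on all convex bodies, whose central paths on products and affine sections can be followed with polynomially many line segments. They are exactly the barriers that satisfy, up to a polynomial factor, one first-order inequality implied by self-concordance. For linear programming this singles out the logarithm: the derivative of a separable barrier must be $-1/x$ up to polylogarithmic factors. The entropy and all power barriers need exponentially many segments on inputs of polynomial bit size, even in exponentially wide neighborhoods of the path. We then show that the slime mold can avoid this obstruction through the choice of formulation. If every column is supplied at all binary scales, the Euler discretization of the Physarum dynamics, with the usual ratio test, solves every linear program in polynomially many steps.
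\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The slime mold \emph{Physarum polycephalum} finds shortest paths in mazes \cite{NYT00}. The differential equations proposed to explain this \cite{TKN07} have a variant that solves linear programs \cite{JZ12}. Straszak and Vishnoi \cite{SV16} proved that this variant converges and identified its mechanism: from a feasible start it traces the minimizers of the cost regularized by an entropy. It is thus an interior point method with an unusual barrier. They noted that this barrier is not self-concordant, and that the dynamics converges at an exponential rate all the same. Bonifaci \cite{Bon20} later showed that a $(1+\varepsilon)$-approximation is reached in continuous time polynomial in $1/\varepsilon$ and the input size. The published bounds on the number of \emph{discrete} steps \cite{SV16,BBKKM19}, however, are exponential in the input size.

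This leaves two questions. (1) Self-concordance \cite{NN94} is the standard sufficient condition for a central path to be followed in polynomially many steps. Is anything like it necessary, or could the entropy belong to a second family of good barriers? (2) Can the discrete Physarum dynamics solve arbitrary linear programs in polynomially many steps?

We answer both. There is no second family: a barrier has short central paths only if these paths agree, up to polynomial factors, with those of a self-concordant barrier. The entropy fails this test. Nevertheless the answer to (2) is yes, because a redundant formulation makes the entropy act as a logarithm.

\parag{The Physarum Dynamics.}
Consider a feasible linear program
\begin{equation}\label{eq:lp}
\min\ c^\top x \quad\text{s.t.}\quad Ax=b,\ x\ge 0,
\end{equation}
with $c>0$. For $x\geq 0$ let $q$ minimize the energy $\sum_{i\in \supp(x)} c_iq_i^2/x_i$ among the solutions of $Aq=b$ supported on $\supp(x)$. The Physarum dynamics and its discretization are
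\begin{equation}\label{eq:physarum}
\dot x=q-x,\qquad\qquad x(k+1)=(1-h_k)\,x(k)+h_k\,q(k).
\end{equation}
For unit costs and a feasible start $s>0$, \cite[Theorem 4.2]{SV16} states that $x(t)$ is the feasible point minimizing
\begin{equation}\label{eq:entropy}
t\sum_i x_i+\sum_i x_i\ln x_i-\sum_i x_i(1+\ln s_i).
\end{equation}

\parag{Barriers and Central Paths.}
Let $K\subset\R^d$ be a compact convex set with nonempty interior. A \emph{barrier} is a differentiable, strictly convex function $F$ on the interior of $K$ such that $\|\nabla F\|\to\infty$ at the boundary. The function itself may be bounded, as the entropy is. Linear programming is the case $K=[0,1]$.

A \emph{slack} is a nonzero affine function $\ell$ that is nonnegative on $K$. For an interior point $u$, a point $y\in K$ and a positive integer $L$, put
\[
r(u,y)=\max_{\ell}\frac{\ell(y)}{\ell(u)},\qquad
K_L=\Big\{u:\ \ell(u)\ge 2^{-L}\max_K\ell\ \text{ for all slacks }\ell\Big\}.
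\]
For $K=[0,1]$ these are $r(u,y)=\max\{\frac yu,\frac{1-y}{1-u}\}$ and $K_L=[2^{-L},1-2^{-L}]$. We consider only those $L$ for which $K_L\neq\emptyset$.

Barriers are applied by forming products and affine sections. Accordingly, a \emph{program of size $(n,L)$} consists of an affine subspace $\cA\subseteq(\R^d)^n$ that meets $K_L^n$, and an affine objective $\gamma$ whose range on the feasible region $\cA\cap K^n$ is $[0,1]$. For a strictly feasible rational linear program, $L$ can be taken polynomial in the encoding length. The \emph{central path} is
\[
x(t)=\operatorname*{argmin}_{x\in\cA\cap K^n}\ t\gamma(x)+\Phi(x)\quad (t\ge0),\qquad\text{where } \Phi(x)=\sum_{i=1}^nF(x_i).
\]
We compare points by the largest ratio of their slacks,
\[
\dist(x,x')=\max_i\max\{r(x_i,x_i'),\,r(x_i',x_i)\}.
\]
The \emph{neighborhood of width $R$}, denoted $\cN_R$, is the set of feasible points $x$ with $\dist(x,x(t))\le R$ for some $t\geq 0$.

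We call $F$ \emph{polynomial} if there is a polynomial $p$ such that, for every program of size $(n,L)$, the neighborhood $\cN_{p(n,L)}$ contains a polygonal curve with at most $p(n,L)$ segments from $x(0)$ to a point with $\gamma\le 2^{-L}$. This is a weak requirement. The steps may be long, and they need not be Newton steps or even computable.

\parag{Our Contributions.}
Let $\nu_F(L)$ be the infimum of the numbers $\nu$ for which there is a $\lambda>0$ with
\begin{equation}\label{eq:key}
\ip{\nabla F(u)}{y-u}\ \le\ \lambda\,\big(\nu-r(u,y)\big)\qquad\text{for all }u\in K_L,\ y\in K.
\end{equation}
Always $1\le\nu_F(L)\le2^L$. A $\vartheta$-self-concordant barrier has $\nu_F(L)\le2\vartheta+3$ for all $L$ (Proposition~\ref{prop:sc}). Our main result says that this consequence of self-concordance is also necessary, up to a polynomial.

\begin{theorem}[{\bf Converse to Self-Concordance}]\label{thm:main}
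For every $K$ and every barrier $F$ on $K$, the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is polynomial.
\item[(b)] $\nu_F(L)$ is bounded by a polynomial in $L$.
\item[(c)] There is a polynomial $p$ with the following property. In every program of size $(n,L)$, if $x$ is on the central path, $\gamma(x)\ge2^{-L}$, and $y$ is feasible with $\gamma(y)\le\gamma(x)$, then $r(x_i,y_i)\le p(n,L)$ for all $i$.
\end{enumerate}
When these conditions hold, $L(\sqrt n+1)$ segments suffice in a neighborhood of polynomial width.
\end{theorem}

\noindent
By (c), the central paths of any two polynomial barriers are within a polynomial factor of each other at equal objective values $\gamma\geq 2^{-L}$. One of the two may be taken self-concordant. Products cannot be omitted from the definition: on sections of a single Euclidean ball, every radial barrier has straight central paths. The main content of the theorem is the following lower bound.

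\begin{theorem}[{\bf Lower Bound for Every Barrier}]\label{thm:lower}
Let $R\ge1$ be an integer with $\nu_F(L)>2^{17}R$. There is a program of size $(n,L+2)$, with $n\le L$ and $\gamma(x(0))\ge\frac12$, in which every polygonal curve in $\cN_R$ from $x(0)$ to a point with $\gamma\le\frac14$ has at least
\[
2^{-10}\sqrt{\nu_F(L)/R}
\]
segments. For $K=[0,1]$ the coefficients of the program are rationals with $O(L)$ bits each.
\end{theorem}

\noindent
The square root cannot be improved (Remark~\ref{rem:tight}). For linear programming the criterion becomes explicit.

\begin{theorem}[{\bf Only the Logarithm}]\label{thm:log}
A barrier $F$ on $[0,1]$ is polynomial if and only if there is a constant $a$ such that
\[
\big(\log_2\tfrac1u\big)^{-a}\ \le\ u\,|F'(u)|\ \le\ \big(\log_2\tfrac1u\big)^{a}
\]
for all sufficiently small $u>0$, and the same holds for the reflected barrier $F(1-u)$. If $F(u)=f(u)+f(1-u)$, where $f(u)=u\ln u$ or $f'(u)=-u^{-\beta}$ with $0<\beta\ne1$, then $\nu_F(L)=2^{\Omega(L)}$.
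\end{theorem}

\noindent
For the slime mold this separates continuous time from the number of steps needed to follow the trajectory.

\begin{theorem}[{\bf Physarum Trajectories Can Be Exponentially Complex}]\label{thm:traj}
For every large $L$ and every integer $1\le R\le2^{L/2}$ there is a linear program \eqref{eq:lp} with unit costs, $O(L)$ variables and $O(L)$-bit entries for which the following holds. The Physarum trajectory from the feasible point $s$ of maximum entropy reaches cost $\opt+\frac1{16}$ by time $O(L)$. But a feasible polygonal curve from $s$ to a point of cost at most $\opt+\frac1{16}$, each of whose points is coordinatewise within a factor $R$ of some point of the trajectory, has $\Omega\big(\sqrt{2^L/(LR)}\big)$ segments.
\end{theorem}

Our last result removes this obstruction without changing the dynamics. By duality, every linear program with an optimal solution reduces to a feasible system
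\begin{equation}\label{eq:system}
Ax=b,\quad x\ge0,\qquad A\in\Z^{m\times n}\text{ of rank }m,\quad b\in\Z^m .
\end{equation}
Let $a_1,\dots,a_n$ be the columns of $A$. Let $L\ge10$ be an integer such that $2^L$ bounds $n$ and the absolute values of all subdeterminants of $(A\ b)$. Put $N=5nL$ and $V=N(\lceil\ln 5L\rceil+2)$. We replace each column by $5L$ scaled copies, add a reservoir variable $z_0$, and fix the total volume:
\begin{equation}\label{eq:split}
\min\ z_0+\sum_{i,j}z_{ij}\quad\text{s.t.}\quad
\sum_{i=1}^n\ \sum_{-4L<j\le L}2^ja_i\,z_{ij}=b,\qquad z_0+\sum_{i,j}z_{ij}=V+N,\qquad z\ge0 .
\end{equation}

\begin{theorem}[{\bf A Polynomial Physarum Algorithm}]\label{thm:alg}
Run the discrete dynamics \eqref{eq:physarum} on \eqref{eq:split} from $z_0=V$ and $z_{ij}=1$. Let $h_k$ be the largest step not exceeding $h$ that keeps $z\ge0$, for an explicit $h=\Theta(n^{-5/2}L^{-1}\log^{-5/2}L)$. Then all steps are well defined. After
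\[
O\big(n^{5/2}L^2\log^{5/2}L\big)
\]
steps, the vector $x_i=\sum_j2^jz_{ij}$ satisfies $x\ge0$ and $\|Ax-b\|_1<2^{-2L}$, and Gaussian elimination turns it into an exact solution of \eqref{eq:system}.
\end{theorem}

\noindent
The algorithm is one deterministic run, with one linear solve per step. The cost in \eqref{eq:split} is constant on the feasible region, so all the work is done by the ability of the dynamics to start from an infeasible point. As in \cite{SV16}, we count steps in exact arithmetic.

\parag{Related Work.}
Central paths of general barriers and the corresponding gradient flows are studied in \cite{ISC99,ABB04}, and the entropic case in \cite{CS94}. For inverse barriers, den Hertog, Roos and Terlaky \cite{HRT94} obtained iteration bounds polynomial in $1/\varepsilon$. We are not aware of an earlier necessary condition for polynomial path following that applies to arbitrary barriers.

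Counting segments in a wide neighborhood is the model of Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ18}. Like theirs, our lower bounds say nothing about methods that leave the neighborhood. They proved exponential lower bounds for the logarithmic barrier, and Allamigeon, Gaubert and Vandame \cite{AGV22} did so for all self-concordant barriers. Those instances have exponentially long coefficients, as they must. On polytopes, inequality \eqref{eq:key} is close to the notion of a log-like barrier in \cite{AGV22}, and condition (c) is proximity to the max central path of \cite{ADLNV22}. The sufficiency of (b) adapts arguments familiar from these works and from \cite{NN94}. The new part is its necessity.

The closest construction to ours is that of Deza, Nematollahi and Terlaky \cite{DNT08}, in which exponentially many redundant constraints press the logarithmic central path onto the edges of a Klee--Minty cube \cite{KM72}. We use the same mechanism, together with repeated folding as in \cite{BN01}. We show that any violation of \eqref{eq:key} supplies the required forces with only logarithmically many constraints.

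The discrete Physarum dynamics was analyzed in \cite{SV16} and more sharply by Becker et al.\ \cite{BBKKM19}, with bounds polynomial in the costs and the largest subdeterminant. Bonifaci \cite{Bon20} conjectured that some discretization is efficient and suggested that Euler's might not suffice. Our potential function is the relative entropy used in that line of work. The formulation \eqref{eq:split} draws on the approximation of $1/x$ by exponential sums \cite{BM10,SV13} and on Chubanov's rescaling of columns by powers of two \cite{Chu15}. Theorem~\ref{thm:alg} is a statement about this particular dynamics. Interior point methods need fewer iterations, and strongly polynomial algorithms have recently been announced (see \cite{LTF26}).

\section{Technical Overview}

Inequality \eqref{eq:key} makes two demands on a single scale $\lambda$. The left side is at most $\lambda\nu$, so the barrier never pushes too hard. And if $u$ is much closer to a supporting hyperplane than $y$ is, the left side is very negative, so the barrier repels from every part of the boundary. Summing \eqref{eq:key} over the blocks $x_i$ and using the optimality condition gives (c) and the bound on the number of segments.

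For the converse, suppose that no scale works. Then $K$ contains two line segments on which $F$ behaves very differently. Along the first, which we call the \emph{piston}, $F$ is steep. The second, the \emph{wall}, runs into the boundary of $K$, and $F$ is nearly flat along it until just before the boundary. Linear equations can confine a block to either line. A wall block then enforces a linear inequality while exerting almost no force until that inequality is nearly tight. A piston block exerts a large force in a direction of our choice, and does so for every $t$.

With these two parts we make the central path iterate the tent map $T(g)=\min\{2g,2-2g\}$. We take variables $g_0,\dots,g_k$, impose $g_j\le T(g_{j-1})$ with two walls for each $j$, and let one piston push $g_1,\dots,g_k$ upward. The objective moves $g_0$. If each $g_j$ stays pressed against one of its walls, then $g_k\approx T^k(g_0)$, and the graph of $T^k$ is a sawtooth with $2^k$ pieces.

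We know nothing about $F$ close to the boundary, and we have no upper bound on the force of the piston. We therefore bound the wall forces through the equilibrium equations, going from level $k$ down to level $1$. The forces grow by a factor $4$ per level, while errors in position are amplified by a factor $2$ per level. We make the walls thinner by a factor $3$ per level. Since $2<3<4$, both the accumulated errors and the forces of the inactive walls are controlled by geometric series. This gives $4^k\approx\nu_F/R$, and hence the square root in Theorem~\ref{thm:lower}.

Theorem~\ref{thm:log} also indicates how to repair the entropy. Along the continuous trajectory of \eqref{eq:split} one has $z_{ij}=(z_0/V)\exp(-2^j\sigma_i)$, with $\sigma$ in the row space of $A$. For $\sigma_i$ in an exponentially long range of positive values, $\sum_j2^j\exp(-2^j\sigma_i)=\Theta(1/\sigma_i)$. So $x_i$ depends on $\sigma_i$ as it would for a logarithmic barrier. This is only the motivation, and the proof treats the discrete iteration directly. Some copies shrink very quickly, and the ratio test sets them to zero, at a cost of one step each. We must show that enough copies survive. We represent a solution using, for each column, the copy on which its value is about $L$. Relative entropy keeps the logarithm of that copy polynomially bounded. A copy at a polynomially smaller scale then keeps constant size, and its share of the energy bounds the growth rates of both.

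\parag{Organization of the Paper.}
Section~\ref{sec:prelim} collects basic facts. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two directions of Theorem~\ref{thm:main}. Section~\ref{sec:lp} proves Theorems~\ref{thm:log} and~\ref{thm:traj}. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg} and can be read independently.

\section{Preliminaries}\label{sec:prelim}

\parag{Slacks.}
The slacks with $\max_K\ell=1$ form a compact set. Hence the maximum defining $r$ is attained and $r$ is continuous. The constant slack shows that $r\ge1$. The sets $K_L$ are compact and convex, and they exhaust the interior of $K$. The definitions give the following properties.
\begin{itemize}
\item[(S1)] If $u\in K_L$, $y\in K$ and $2^{-a}\le s\le 1$, then $su+(1-s)y\in K_{L+a}$.
\item[(S2)] If $y\in K_L$ and $r(u,y)\le2^a$, then $u\in K_{L+a}$.
\item[(S3)] For fixed $x$ and $R$, the set $\{x':\dist(x,x')\le R\}$ is convex.
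\end{itemize}
Taking $y=u$ in \eqref{eq:key} gives $\nu_F(L)\ge1$. On $K_L\times K$ we have $r\le2^L$, and the left side of \eqref{eq:key} is bounded. Taking $\lambda$ large therefore gives $\nu_F(L)\le2^L$. For every $\nu>\nu_F(L)$, inequality \eqref{eq:key} holds with some $\lambda$.

\parag{Central Paths.}
We extend $F$ to the boundary of $K$ by lower semicontinuity. It is then a function of Legendre type, and so is $\Phi$. The following is standard \cite[Section 26]{Roc70}.

\begin{fact}\label{fact:interior}
If a closed convex set meets the interior of $K^n$, then $t\gamma+\Phi$ has a unique minimizer on it, and this minimizer lies in the interior of $K^n$.
\end{fact}

\noindent
The path $x(t)$ is continuous, and $\gamma(x(t))$ decreases to $0$. The optimality condition for $x=x(t)$ is
\begin{equation}\label{eq:opt}
\ip{\nabla\Phi(x)}{y-x}=t\,\big(\gamma(x)-\gamma(y)\big)\qquad\text{for all }y\in\cA .
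\end{equation}
Each $x(t)$ minimizes $\Phi$ among the feasible points with the same value of $\gamma$.

\parag{Self-Concordant Barriers.}
The next proposition justifies the name of Theorem~\ref{thm:main}. It is not used in the proofs.

\begin{proposition}\label{prop:sc}
A $\vartheta$-self-concordant barrier satisfies \eqref{eq:key} with $\lambda=1$ and $\nu=2\vartheta+3$, for every $L$.
\end{proposition}

\begin{proof}
We use \cite[Theorems 4.1.5, 4.1.7 and 4.2.4]{Nes04}. Let $\rho>0$ be the norm of $y-u$ defined by $\nabla^2F(u)$, and let $v=(u+y)/2$. The Dikin ellipsoid lies in $K$, so $u-(y-u)/\rho\in K$. This gives $r(u,y)\le\rho+1$. Moreover,
\[
\ip{\nabla F(v)-\nabla F(u)}{v-u}\ge\frac{(\rho/2)^2}{1+\rho/2}\ge\frac\rho2-1
\qquad\text{and}\qquad \ip{\nabla F(v)}{y-v}\le\vartheta .
\]
Since $y-v=v-u$, we obtain $\ip{\nabla F(u)}{y-u}\le2\vartheta+2-\rho\le2\vartheta+3-r(u,y)$.
\end{proof}

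\section{Barriers with Short Paths}\label{sec:upper}

In this section we prove that (b) implies (a) and (c) in Theorem~\ref{thm:main}. Fix a program of size $(n,L)$. Suppose that $x=x(t)$ lies in $K_{L'}^n$ and that \eqref{eq:key} holds on $K_{L'}$ with constants $\lambda,\nu$. Summing \eqref{eq:key} over the blocks and using \eqref{eq:opt} gives, for every feasible $y$,
\begin{equation}\label{eq:sum}
t\,\big(\gamma(x)-\gamma(y)\big)+\lambda\sum_{i=1}^nr(x_i,y_i)\ \le\ \lambda n\nu .
\end{equation}

\begin{lemma}\label{lem:depth}
Suppose that $\nu_F$ is bounded by a polynomial. Then there is an $L'=O(L+\log n)$ such that every point $x$ of the central path with $\gamma(x)\ge2^{-L}$ lies in $K_{L'}^n$.
\end{lemma}

\begin{proof}
Let $j$ be the least integer with $x\in K_j^n$. Take $\bar x\in\cA\cap K_L^n$ and an optimal point $x^\star$, and put $y=2^{-L}\bar x+(1-2^{-L})x^\star$. Then $\gamma(y)\le\gamma(x)$, and $y\in K_{2L}^n$ by (S1). Inequality \eqref{eq:sum} gives $r(x_i,y_i)\le n\nu_F(j)$ for all $i$. By (S2),
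\[
j\le2L+\lceil\log_2(n\nu_F(j))\rceil\le 2L+\log_2n+O(\log (j+1)),
\]
and the claim follows.
\end{proof}

\begin{lemma}\label{lem:segments}
Suppose that the part of the central path with $\gamma\ge2^{-L}$ lies in $K_{L'}^n$, and let $\nu>\nu_F(L')$. Then $\cN_{3\nu}$ contains a polygonal curve with at most $L(\sqrt n+1)$ segments from $x(0)$ to a point with $\gamma\le2^{-L}$.
\end{lemma}

\begin{proof}
We may assume that $\gamma(x(0))>2^{-L}$. Choose $t^\star$ with $\gamma(x(t^\star))=2^{-L}$. Put $t_0=0$. Let $t_{a+1}$ be the first time after $t_a$ at which $\dist(x(t_a),x(t))=3\nu$, or $t^\star$ if that comes earlier. By (S3), the segments joining consecutive points $x(t_a)$ lie in $\cN_{3\nu}$.

Consider a step from $x=x(t)$ to $x'=x(t')$ with $\dist(x,x')=3\nu$. By \eqref{eq:opt},
\[
(t'-t)\big(\gamma(x)-\gamma(x')\big)=\sum_i\ip{\nabla F(x_i')-\nabla F(x_i)}{x_i'-x_i}.
\]
Every term on the right is nonnegative. By \eqref{eq:key}, the $i$-th term is also at least $\lambda(r(x_i,x_i')+r(x_i',x_i)-2\nu)$. So the right side is at least $\lambda\nu$.

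Now count the steps of this kind that have both ends in a range $\gamma\in[G/2,G]$. With $y$ optimal, \eqref{eq:sum} shows that $t\le2\lambda n\nu/G$ in this range. If there are $S$ such steps, the Cauchy--Schwarz inequality gives
\[
S\sqrt{\lambda\nu}\ \le\ \sum\sqrt{(t'-t)(\gamma(x)-\gamma(x'))}\ \le\ \sqrt{\frac{2\lambda n\nu}{G}\cdot\frac G2},
\]
so $S\le\sqrt n$. There are $L$ dyadic ranges. At most $L-1$ steps cross between ranges, and one further step ends at $t^\star$.
\end{proof}

\noindent
If (b) holds, the two lemmas give (a) with the stated number of segments. Lemma~\ref{lem:depth} and \eqref{eq:sum} give (c).

\section{Barriers with Winding Paths}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower} and complete the proof of Theorem~\ref{thm:main}. For two points $u_0,u_1$ and $s\in\R$ we write $u_s=u_0+s(u_1-u_0)$, and similarly for other letters.

\subsection{Walls and Pistons}
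Let $\kappa\ge1$. A \emph{$\kappa$-witness} consists of points $u_0,u_1,v_0,v_1$ and a number $\delta>0$ with the following properties.
\begin{itemize}
\item[(W)] The point $u_0$ lies on the boundary of $K$. For $1\le s\le\kappa$ we have $u_s\in K_{L+2}$, and the function $\chi(s)=F(u_s)$ satisfies $|\chi'(s)|\le\delta$.
\item[(P)] For $0\le s\le1$ we have $v_s\in K_{L+2}$, and the function $H(s)=F(v_s)$ satisfies $H'(s)\ge\kappa\delta$.
\end{itemize}
By convexity, (W) implies $\chi'(s)\le\delta$ on all of $(0,\kappa]$. A supporting hyperplane at $u_0$ gives a slack $\ell$ with
\begin{equation}\label{eq:slack}
\ell(u_s)=s\qquad\text{for all }s .
\end{equation}
In particular $u_s\notin K$ for $s<0$.

\begin{lemma}\label{lem:witness}
If $\nu_F(L)>8\kappa$, then a $\kappa$-witness exists. If $K=[0,1]$ and $\nu_F(L)>64\kappa$, its four points can be chosen to be dyadic rationals with $O(L)$ bits.
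\end{lemma}

\begin{proof}
Let $M$ be the maximum of $\ip{\nabla F(u)}{y-u}$ over $K_{L+1}\times K$, attained at $(u^+,y^+)$. We have $M>0$, since $K_{L+1}$ has nonempty interior by (S1) and $\nabla F$ vanishes at no more than one point. Put
\[
\delta=\frac M{2\kappa},\qquad v_0=u^+,\qquad v_1=\frac{u^++y^+}2 .
\]
Then (P) follows from (S1) and from $H'(s)\ge H'(0)=M/2$.

Inequality \eqref{eq:key} fails for $\nu=8\kappa$ and $\lambda=\delta/2$. So there are $u\in K_L$ and $y\in K$ such that, with $r=r(u,y)$,
\begin{equation}\label{eq:fail}
M\ \ge\ \ip{\nabla F(u)}{y-u}\ >\ 2M-\delta r/2 .
\end{equation}
In particular $r>4\kappa$. Put $u_1=u$ and $u_0=(ru-y)/(r-1)$, so that $y=u_r$. By the definition of $r$, every slack is nonnegative at $u_0$ and some slack vanishes there. Hence $u_0$ is a boundary point. For $0<s<r$ we have
\[
\ip{\nabla F(u_s)}{y-u_s}=(r-s)\chi'(s).
\]
At $s=1$, \eqref{eq:fail} gives $\chi'(1)>-\delta r/(2(r-1))\ge-\delta$. For $1\le s\le\kappa$ the point $u_s$ lies in the first half of $[u,y]$, hence in $K_{L+1}$. Therefore $\chi'(s)\le M/(r-s)\le M/(3\kappa)\le\delta$. Since $\chi'$ is increasing, (W) follows.

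For $K=[0,1]$, apply this construction with $8\kappa$ in place of $\kappa$. Here $u_0,y^+\in\{0,1\}$, so $|u_1-u_0|\ge2^{-L}$ and $|v_1-v_0|\ge2^{-L-2}$. Round $|u_1-u_0|$ up to a power of two, and replace $[v_0,v_1]$ by a dyadic subinterval of at least a quarter of its length. The result is a $\kappa$-witness with $2\delta$ in place of $\delta$.
\end{proof}

\subsection{The Construction}
Let $k$ be the largest integer with $2^{13}4^kR<\nu_F(L)$. Under the hypothesis of Theorem~\ref{thm:lower} we have
\begin{equation}\label{eq:k}
k\ge2,\qquad 2^{k-2}\ge2^{-10}\sqrt{\nu_F(L)/R},\qquad 2k+2\le L,
\end{equation}
where the last inequality uses $\nu_F(L)\le 2^L$. Put $\kappa=2^74^kR$ and take a $\kappa$-witness from Lemma~\ref{lem:witness}, a dyadic one if $K=[0,1]$. Let $[w_0,w_1]$ be the intersection of $K$ with a line through a point of $K_L$. Its midpoint lies in $K_{L+1}$ by (S1).

For $1\le j\le k+1$ put
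\[
\eta_j=\frac{3^{j-k}}{8R},\qquad \pi_j=\frac{4^{k-j+1}-3^{k-j+1}}{4^{k+1}} .
\]
Then $\pi_{k+1}=0$ and $\sum_j\pi_j\le\frac13$. For $j\le k$,
\begin{equation}\label{eq:pi}
\pi_j-4\pi_{j+1}=\frac{3^{k-j}}{4^{k+1}}=\frac4{\kappa\eta_j}.
\end{equation}
For $g=(g_0,\dots,g_k)\in\R^{k+1}$ and $1\le j\le k$ define
\[
\alpha_j=2g_{j-1}-g_j,\qquad\beta_j=2-2g_{j-1}-g_j,\qquad\tau=\sum_{j=1}^k\pi_j(1-g_j).
\]
The program has $n=2k+2$ blocks. Its subspace $\cA$ is the image of the injective affine map
\[
g\ \longmapsto\ \big(w_{g_0},\ v_\tau,\ u_{\alpha_1/\eta_1},\ u_{\beta_1/\eta_1},\ \dots,\ u_{\alpha_k/\eta_k},\ u_{\beta_k/\eta_k}\big),
\]
and we use $g$ as coordinates on $\cA$. Every feasible $g$ satisfies
\begin{equation}\label{eq:feas}
0\le g_0\le1,\qquad\alpha_j\ge0,\qquad\beta_j\ge0\qquad(1\le j\le k).
\end{equation}

Let $G$ be the polytope defined by \eqref{eq:feas} and the auxiliary constraints $g_j\ge-3\eta_j$ for $1\le j\le k$. Since $\alpha_j+\beta_j=2-2g_j$, all coordinates are at most $1$ on $G$. It follows that $0\le\tau\le1$ and $\alpha_j,\beta_j\le3\le\kappa\eta_j$ on $G$. Thus every point of $G$ is feasible, and the bounds on $\chi'$ and $H'$ apply to its blocks. Since $3\eta_{j-1}=\eta_j$, we also have $g_{j-1}\geq-\eta_j$ on $G$. Note that
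\begin{equation}\label{eq:floor}
-\eta_j\le g_{j-1}\le 1\ \text{ and }\ g_j=-3\eta_j\qquad\Longrightarrow\qquad\alpha_j,\beta_j\ge\eta_j .
\end{equation}
Consequently the point $\bar g(\theta)=(\theta,-3\eta_1,\dots,-3\eta_k)$ lies in $G$ for all $\theta\in[0,1]$. Its blocks are interior points for $0<\theta<1$, and they lie in $K_{L+2}$ for $\theta=\frac12$. In particular the range of $g_0$ on the feasible region is exactly $[0,1]$.

The minimizer $x(0)$ of $\Phi$ does not depend on the objective. Let $\gamma$ be $g_0$ or $1-g_0$, chosen so that $\gamma(x(0))\ge\frac12$. This defines a program of size $(n,L+2)$. For $K=[0,1]$, the coordinate $g_0$ is read from the first block and $g_j=1-(\alpha_j+\beta_j)/2$ from two others. So the equations of $\cA$ have rational coefficients with $O(L)$ bits and a common denominator of $O(L)$ bits.

\subsection{The Balance of Forces}
For $0<\theta<1$, call the feasible minimizer of $\Phi$ subject to $g_0=\theta$ a \emph{slice center}. Every point of the central path is a slice center. The next lemma is the main step.

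\begin{lemma}\label{lem:force}
Every slice center satisfies $\min\{\alpha_j,\beta_j\}<\eta_j$ for all $1\le j\le k$.
\end{lemma}

\begin{proof}
Let $g$ minimize $\Phi$ over $G\cap\{g_0=\theta\}$. We show that $g$ has the stated property and that no auxiliary constraint is tight at $g$. By convexity, $g$ is then the slice center.

By Fact~\ref{fact:interior}, all $\alpha_j$ and $\beta_j$ are positive at $g$. Hence for $j\geq1$ we have $\partial\Phi/\partial g_j\ge0$, with equality if $g_j>-3\eta_j$. Define
\[
\mu=H'(\tau),\qquad \varphi_j=-\frac{\chi'(\alpha_j/\eta_j)}{\eta_j},\qquad\psi_j=-\frac{\chi'(\beta_j/\eta_j)}{\eta_j},\qquad\delta_j=\frac\delta{\eta_j},
\]
with $\varphi_{k+1}=\psi_{k+1}=0$. Then
\begin{equation}\label{eq:balance}
\frac{\partial\Phi}{\partial g_j}=-\mu\pi_j+(\varphi_j+\psi_j)-2(\varphi_{j+1}-\psi_{j+1}).
\end{equation}
By (P), $\mu\ge\kappa\delta$. By (W), $\varphi_j\ge-\delta_j$ always holds, and $\varphi_j\le\delta_j$ holds if $\alpha_j\ge\eta_j$. The same is true of $\psi_j$ and $\beta_j$.

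Let $f_j=|\varphi_j|+|\psi_j|$. We prove by downward induction on $j$ that
\begin{equation}\label{eq:ind}
f_j\le2\mu\pi_j+2\delta_j .
\end{equation}
This is trivial for $j=k+1$. Assume it for $j+1$. Using $\delta_{j+1}=\delta_j/3$, then \eqref{eq:pi} and $\mu\ge\kappa\delta$, we get
\begin{equation}\label{eq:dominate}
2f_{j+1}+2\delta_j\ <\ 4\mu\pi_{j+1}+4\delta_j\ \le\ \mu\pi_j .
\end{equation}
If both $\alpha_j\ge\eta_j$ and $\beta_j\ge\eta_j$, then \eqref{eq:balance} is at most $-\mu\pi_j+2\delta_j+2f_{j+1}<0$, which is impossible. So $\min\{\alpha_j,\beta_j\}<\eta_j$. By \eqref{eq:floor} we have $g_j>-3\eta_j$, and therefore \eqref{eq:balance} vanishes. Using \eqref{eq:dominate} again,
\[
f_j\ \le\ \varphi_j+\psi_j+4\delta_j\ \le\ \mu\pi_j+2f_{j+1}+4\delta_j\ \le\ 2\mu\pi_j+2\delta_j .
\]
This proves \eqref{eq:ind}, and along the way we obtained both claims about $g$.
\end{proof}

\begin{lemma}\label{lem:saw}
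Consider a feasible polygonal curve from a point with $\gamma\ge\frac12$ to a point with $\gamma\le\frac14$. Suppose that each of its points has $\dist$ at most $R$ to some slice center. Then the curve has at least $2^{k-2}$ segments.
\end{lemma}

\begin{proof}
Let $T(s)=\min\{2s,2-2s\}$ for $s\in\R$. By \eqref{eq:slack}, \eqref{eq:feas} and Lemma~\ref{lem:force}, every point of the curve satisfies
\[
0\ \le\ T(g_{j-1})-g_j=\min\{\alpha_j,\beta_j\}\ \le\ R\eta_j\qquad(1\le j\le k).
\]
Since $T$ is $2$-Lipschitz,
\[
|g_k-T^k(g_0)|\ \le\ \sum_{j=1}^k2^{k-j}R\eta_j=\frac18\sum_{j=1}^k\Big(\frac23\Big)^{k-j}<\frac38 .
\]
When $\gamma=a2^{-k}$ for an integer $a$, the value $T^k(g_0)$ is $0$ for even $a$ and $1$ for odd $a$. The curve meets these levels for $a=2^{k-1},2^{k-1}-1,\dots,2^{k-2}$, in this order. So $g_k$ crosses the interval $[\frac38,\frac58]$ at least $2^{k-2}$ times. Choose a value in this interval that $g_k$ does not take at any vertex of the curve. Each segment attains that value at most once.
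\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The central path consists of slice centers, so Lemma~\ref{lem:saw} applies to curves in $\cN_R$. The stated bounds follow from \eqref{eq:k}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Section~\ref{sec:upper} showed that (b) implies (a) and (c). Suppose that (a) or (c) holds with a polynomial $p$, which we may take to have positive integer coefficients. Put $R=p(L,L+2)$. We need only consider those $L$ with $\nu_F(L)>2^{17}R$. For these we take the program constructed above.

If (a) holds, Theorem~\ref{thm:lower} gives $2^{-10}\sqrt{\nu_F(L)/R}\le R$. Hence $\nu_F(L)\le2^{20}R^3$.

If (c) holds, compare the point of the central path at which $\gamma=\frac12$ with the feasible point $\bar g(\frac12)$. The former has $\min\{\alpha_1,\beta_1\}<\eta_1\le1/(8R)$, and the latter has $\alpha_1=\beta_1\ge1$. By \eqref{eq:slack} this contradicts (c), so no such $L$ exists. In both cases (b) follows.
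\end{proof}

\section{Barriers for Linear Programming}\label{sec:lp}

In this section $K=[0,1]$. Put $\omega(u)=-uF'(u)$, which is positive for small $u$. Suppose that \eqref{eq:key} holds on $K_L$ with constants $\lambda,\nu$. Taking $y=0$ gives $\omega(u')\le\lambda\nu$ for all $u'\in K_L$. Taking $y=1$ and $2^{-L}\le u\le1/(2\nu)$ gives $F'(u)(1-u)\le-\lambda/(2u)$, and hence $\omega(u)\ge\lambda/2$. Thus for every $\nu>\nu_F(L)$,
\begin{equation}\label{eq:ratio}
\omega(u')\le2\nu\,\omega(u)\qquad\text{whenever }u'\in K_L\text{ and }2^{-L}\le u\le\frac1{2\nu}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
We use criterion (b) and treat the endpoint $0$. The other endpoint is symmetric.

Suppose that the stated bounds hold for $u\le\varepsilon$, where $\varepsilon\le\frac12$. For such $u\in K_L$ we have $r(u,y)\le2+y/u$. Therefore
\[
F'(u)(y-u)=\omega(u)\Big(1-\frac yu\Big)\le L^a-L^{-a}\,\frac yu\le L^{-a}\big(L^{2a}+2-r(u,y)\big).
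\]
For $u\in[\varepsilon,1-\varepsilon]$, both $F'(u)(y-u)$ and $r(u,y)$ are bounded by constants. So \eqref{eq:key} holds with $\lambda=L^{-a}$ and $\nu=O(L^{2a})$.

Conversely, suppose that $\nu_F(L)<L^a$ for all large $L$. Fix a point $u'$ with $\omega(u')>0$. For small $u$, apply \eqref{eq:ratio} with $L=\lceil\log_2\frac1u\rceil$ and $\nu=L^a$. This gives the lower bound $\omega(u)\ge\omega(u')/(2L^a)$. For the upper bound, let $W(L)=\max_{K_L}\omega$ and $L_1=\lceil\log_2(2L^a)\rceil$. For large $L$, \eqref{eq:ratio} with $u=2^{-L_1}$ gives $W(L)\le2L^aW(L_1)$. Since $2L_1^{a+1}\le L$ for large $L$, induction yields $W(L)=O(L^{a+1})$. Increasing $a$ absorbs the constants.

For the examples, let $\nu>\nu_F(L)$. We may assume that $\nu\le2^{L-1}$. Using \eqref{eq:ratio} with $u'=\frac14$ and $u=2^{-L}$ gives $\nu=\Omega(2^L/L)$ for the entropy, and $\nu=\Omega(2^{(1-\beta)L})$ for $\beta<1$. For $\beta>1$, take $u'=2^{-L}$ and $u=1/(2\nu)$. This gives $(2\nu)^\beta=\Omega(2^{(\beta-1)L})$.
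\end{proof}

\begin{remark}\label{rem:tight}
Let $F(u)=-\vartheta\ln u-\ln(1-u)$ with $\vartheta\ge1$ and $2^L\ge4\vartheta$. It satisfies \eqref{eq:key} with $\lambda=1$ and $\nu=\vartheta+1$. In the other direction, the two estimates preceding \eqref{eq:ratio}, with the second applied at the endpoint $1$, show that $\nu_F(L)=\Omega(\vartheta)$. A step with $\dist(x,x')=R\ge2$ has $(t'-t)(\gamma(x)-\gamma(x'))\ge R+\frac1R-2\ge\frac R4$. The count in Lemma~\ref{lem:segments} then gives a curve in $\cN_R$ with $O\big(L(1+\sqrt{n\nu_F(L)/R})\big)$ segments, in every program whose path stays in $K_L^n$ or not, since here \eqref{eq:key} holds on the whole interior. So Theorem~\ref{thm:lower} is tight up to a polynomial in $L$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
Take $F(u)=u\ln u+(1-u)\ln(1-u)$, for which $\nu_F(L)=\Omega(2^L/L)$. Write the program of Section~\ref{sec:lower} in the form \eqref{eq:lp}, with variables $x_i$ and $\bar x_i=1-x_i$ for $1\le i\le n$, and one more variable $x_0=\gamma/4$. With unit costs, the cost of a feasible point is $n+\gamma/4$. So cost $\opt+\frac1{16}$ corresponds to $\gamma=\frac14$.

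The negative entropy of a feasible point is $\Phi+x_0\ln x_0$. At its minimizer $s$, the vector $1+\ln s$ lies in the row space of the constraint matrix. Hence the last sum in \eqref{eq:entropy} is constant on the feasible region. The term $x_0\ln x_0$ depends only on $\gamma$, so every point of the Physarum trajectory is a slice center. This term is decreasing in $\gamma$, because $x_0\le\frac14<\frac1e$. Therefore $\gamma(s)\ge\frac12$. Lemma~\ref{lem:saw} and \eqref{eq:k} give the bound on the number of segments.

Finally, the entropy has range at most $2n+1$ on the feasible region. Comparing $x(t)$ with an optimal point in \eqref{eq:entropy} shows that its cost is at most $\opt+(2n+1)/t$. This gives the bound on the time.
\end{proof}

\section{Discretization}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg}. Put
\[
J=5L,\qquad\Lambda=\lceil\ln J\rceil+2,\qquad\text{so that}\quad N=nJ,\quad V=N\Lambda .
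\]
Let $Q$ be the power of two in $[2n\Lambda,4n\Lambda)$, and note that $2V\le JQ$. We choose
\[
B=110\,JQ^2,\qquad h=\frac1{3B\sqrt Q}.
\]
The index $l$ ranges over all coordinates of $z$, including the reservoir. A step is well defined if the equations of \eqref{eq:split} have a solution supported on $\supp(z(k))$. In that case $h_k>0$.

\begin{lemma}[Survival]\label{lem:survive}
Every step of the iteration is well defined.
\end{lemma}

\noindent
We first deduce the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:alg} assuming Lemma~\ref{lem:survive}]
A step with $h_k<h$ sets a positive coordinate to zero, and a zero coordinate stays zero. So there are at most $N+1$ such steps. Since $q(k)$ satisfies the equations of \eqref{eq:split},
\[
Ax(k+1)-b=(1-h_k)\,(Ax(k)-b).
\]
Initially $x_i(0)\le2^{L+1}$, so $\|Ax(0)-b\|_1\le2^{4L+2}$. After $N+1+\lceil5L/h\rceil$ steps the residual is at most $e^{-5L}2^{4L+2}<2^{-2L}$. This number of steps is $O(n^{5/2}L^2\log^{5/2}L)$.

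By the elimination procedure of Carath\'eodory's theorem, we find an invertible $m\times m$ submatrix $A'$ of $A$ with $(A')^{-1}Ax\ge0$. The entries of $(A')^{-1}$ have absolute value at most $2^L$. Hence every entry of $(A')^{-1}b$ exceeds $-2^{-L}$. By Cramer's rule, a nonzero entry has absolute value at least $2^{-L}$. So $(A')^{-1}b\ge0$, and this basic solution solves \eqref{eq:system}.
\end{proof}

To prove the lemma we fix a vertex $x^\star$ of \eqref{eq:system}. Its nonzero entries lie in $[2^{-L},2^L]$. For $i\in\supp(x^\star)$, let $j_i$ be the integer with $2^{-j_i}x^\star_i\in(J/2,J]$. We call
\[
i^+=(i,j_i)\ \text{ the \emph{carrier}}\qquad\text{and}\qquad i^-=(i,\,j_i-\log_2Q)\ \text{ the \emph{guard}}
\]
of column $i$. Both occur in \eqref{eq:split}, since $2^{-L}/J\le2^{j_i}\le2^L$ and $JQ\le2^{3L-1}$ for $L\ge10$.

Define a feasible point $z^\star$ of \eqref{eq:split} by setting $z^\star_{i^+}=2^{-j_i}x_i^\star$, setting all other copies to zero, and placing the remaining volume in the reservoir. Then $V\le z_0^\star\le V+N$. Our potential function is
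\[
D(z)=\sum_l\Big(z_l^\star\ln\frac{z_l^\star}{z_l}-z_l^\star+z_l\Big),
\]
where a term with $z_l^\star=0$ equals $z_l$. Every term is nonnegative. At the starting point,
\[
D(z(0))\le N\ln J+(V+N)\ln(1+N/V)\le N\ln J+2N\le V .
\]

\begin{fact}\label{fact:size}
If $D(z)\le V$, then $z_0\ge e^{-2}z_0^\star\ge e^{-2}V$, and $\ln z_{i^+}\ge-Q$ for every carrier. In particular the step from $z$ is well defined.
\end{fact}

\begin{proof}
On $\supp(z^\star)$ we have $\ln(z_l^\star/z_l)\le1+V/z_l^\star$. For the reservoir this is at most $2$. For a carrier it gives $\ln z_{i^+}\ge\ln(J/2)-1-2n\Lambda\ge-Q$. So $z^\star$ is a solution supported on $\supp(z)$.
\end{proof}

Let $z$ be an iterate with $D(z)\le V$, and let $\hat A$ be the constraint matrix of \eqref{eq:split}. The optimality conditions for $q$ give a vector $p$ with $q_l=z_l(\hat A^\top p)_l$ for all $l$. Define the growth rates $\xi$ and their energy $\cE$ by
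\[
\xi=\hat A^\top p-\mathbf 1,\qquad\cE=\sum_lz_l\xi_l^2 .
\]
A step multiplies $z_l$ by $1+h_k\xi_l$. The volume equation holds at the start and is preserved by every step, so $\xi^\top z=\mathbf 1^\top(q-z)=0$. Since $\mathbf 1$ is a row of $\hat A$, the vector $\xi$ lies in the row space of $\hat A$. This has two consequences. First, $\hat A(z^\star-q)=0$ gives
\begin{equation}\label{eq:energy}
\xi^\top z^\star=\xi^\top q=\xi^\top z+\cE=\cE .
\end{equation}
Second, for fixed $i$ the difference $\xi_{ij}-\xi_0$ is proportional to $2^j$. Hence
\begin{equation}\label{eq:guard}
\xi_{i^-}=\frac1Q\,\xi_{i^+}+\Big(1-\frac1Q\Big)\xi_0 .
\end{equation}

\begin{fact}\label{fact:rates}
Let $z$ be an iterate with $D(z)\le V$ and $z_{i^-}\ge e^{-4}$ for every guard. Then $\sum_lz_l^\star\xi_l^2\le B\cE$. Moreover $h|\xi_l|\le\frac12$ for the reservoir and for all carriers and guards.
\end{fact}

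\begin{proof}
By \eqref{eq:guard}, $\xi_{i^+}^2\le2Q^2(\xi_{i^-}^2+\xi_0^2)$. Fact~\ref{fact:size} gives $z_0\ge n$ and $z_0^\star\le e^2z_0$. Since $z^\star_{i^+}\le J$,
\[
\sum_lz_l^\star\xi_l^2\ \le\ 2e^4JQ^2\sum_iz_{i^-}\xi_{i^-}^2+(2JQ^2+e^2)\,z_0\xi_0^2\ \le\ B\cE .
\]
We have $\sum_lz_l^\star=V+N\le JQ$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, $\cE^2\le JQ\cdot B\cE$, so $\cE\le BJQ$. On $\supp(z^\star)$ we have $z_l^\star\ge J/2$, and therefore $\xi_l^2\le2B\cE/J\le2B^2Q$. This gives $h|\xi_l|\le\sqrt2/3<\frac12$. The bound for the guards follows from \eqref{eq:guard}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:survive}]
We show by induction on $k$ that
\begin{equation}\label{eq:inv}
D(z(k))+\frac12\sum_{s<k}h_s\cE(s)\le V\qquad\text{and}\qquad z_{i^-}(k)\ge e^{-4}\ \text{ for every guard}.
\end{equation}
By Fact~\ref{fact:size}, this proves the lemma. Both statements hold for $k=0$. Assume that they hold up to step $k$.

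We use the inequalities $a-a^2\le\ln(1+a)\le a$, valid for $|a|\le\frac12$. By Fact~\ref{fact:rates}, \eqref{eq:energy} and conservation of volume,
\[
D(z(k+1))-D(z(k))=-\!\!\sum_{l\in\supp(z^\star)}\!\!z_l^\star\ln(1+h_k\xi_l(k))\ \le\ -h_k\cE(k)+h_k^2B\cE(k)\ \le\ -\tfrac12h_k\cE(k).
\]
This is the first statement for $k+1$, so Fact~\ref{fact:size} applies to $z(k+1)$. Summing \eqref{eq:guard} over the steps, we get
\[
\sum_{s\le k}h_s\xi_{i^-}(s)\ \ge\ \frac1Q\ln z_{i^+}(k+1)+\Big(1-\frac1Q\Big)\ln\frac{z_0(k+1)}V\ \ge\ -3 .
\]
The guard had value at least $e^{-4}$ at every step $s\le k$. Hence
\[
\sum_{s\le k}h_s^2\,\xi_{i^-}(s)^2\ \le\ e^4h\sum_{s\le k}h_s\cE(s)\ \le\ 2e^4hV\ \le\ e^4hJQ\ \le\ 1 .
\]
Together these give $\ln z_{i^-}(k+1)=\sum_{s\le k}\ln(1+h_s\xi_{i^-}(s))\ge-4$, which completes the induction.
\end{proof}

\end{document}
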